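# Two-Layer Networks with a Periodic Activation Have Two Nyquist Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

The ridgelet transform on the torus describes two-layer networks that have infinitely many neurons per unit volume of weight space. We ask what ridge regression can do at a finite density. Let the inputs range over $\Omega\subset\mathbb R^m$, and let $n_-$ and $n_+\le\infty$ be the lowest and highest harmonics of the activation. We prove that the sharp lower limit on the density for fitting every target stably is $n_-^m|\Omega|$, and that the sharp upper limit for recovering the output weights stably is $n_+^m|\Omega|$. No smoothness is assumed. Landau's single Nyquist rate therefore exists only for sinusoids. We also prove that the neurons can form a Riesz basis on the cube whenever the first harmonic carries more than two thirds of the energy. For the periodic ReLU and $m\ge2$, Riesz bases exist at every density in $[1,\infty)$. Finally, a Weierstrass activation gives a network of finite density whose ridge regression solution is exactly the ridgelet spectrum.

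## 1 INTRODUCTION

Sonoda, Ishikawa and Ikeda (2021) identified the limit of ridge regression for networks $\sum_{i=1}^d\gamma_i\sigma(a_i\cdot x-b_i)$ with a periodic activation $\sigma$. They confine the weights $a_i$ to $[-A,A]^m$, send the width $d$ to infinity, and only then enlarge $A$. The limit is a ridgelet spectrum. In this regime the ratio $d/(2A)^m$ is infinite. The limiting network can fit every target, but its null space prevents us from reading the output weights off the function.

It is natural to ask what happens when this ratio stays finite. *How small can it be if ridge regression is to fit every target stably? How large can it be if ridge regression is to recover the output weights stably?*

For a sinusoid, the theory of Landau (1967) gives the same answer to both questions: the volume of the input domain. A general periodic neuron oscillates at the frequencies $a,2a,3a,\dots$ at once, so it stays correlated with neurons arbitrarily far away in weight space. We show that the two answers then separate.

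This paper

- determines both thresholds for every periodic activation, in every dimension, on every bounded domain with null boundary;
- constructs Riesz bases of neurons under a condition on the energy of $\sigma$ alone, which covers the periodic ReLU and the square wave; and
- exhibits an orthogonal basis of non-sinusoidal neurons for which the ridgelet formula holds with no residual term.

Section 2 sets up the problem and Section 3 states the results. Sections 4–6 contain examples, earlier work and conclusions. Full proofs are in the appendices.

**Notations.** Let $\mathbb T=\mathbb R/\mathbb Z$, $\chi(t)=e^{2\pi it}$ and $\chi_\xi(x)=\chi(\xi\cdot x)$. We write $\hat\tau(n)=\int_{\mathbb T}\tau(t)\chi(-nt)\,dt$ and $f^\sharp(\xi)=\int f\chi_\xi\,dx$. Functions on $\Omega$ are extended by zero. For a vector, $|a|$ is the maximum norm. Densities of discrete sets are computed along the cubes $[-A,A]^m$. The letter $\ell$ denotes a prime, and $\operatorname{ord}_\ell n$ is its exponent in $n$.

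## 2 SAMPLED RIDGELET TRANSFORM

### 2.1 Activation and Domain

**Assumption 2.1.** The activation $\sigma:\mathbb T\to\mathbb R$ is bounded and measurable, has mean zero, and is not zero almost everywhere. The domain $\Omega\subset\mathbb R^m$ is bounded, with $|\Omega|>0$ and $|\partial\Omega|=0$.

Up to scaling, this is the admissibility condition of Sonoda et al. (2021). Put $c_n=\hat\sigma(n)$. A *harmonic* is an integer $n\ge1$ with $c_n\ne0$. Let $n_-$ be the least harmonic and $n_+\le\infty$ the supremum of the harmonics. The ridgelet transform is
$$R[f](a,b)=\int f(x)\,\sigma(a\cdot x-b)\,dx .$$

### 2.2 Hidden Layers of Finite Density

A *hidden layer* is a countable family $\Lambda=((a_i,b_i))_i$ in $\mathbb R^m\times\mathbb T$. Its width at scale $A$ is $d(A)=\#\{i:|a_i|\le A\}$. Its lower and upper densities are
$$\underline D(\Lambda)=\liminf_{A\to\infty}\frac{d(A)}{(2A)^m},\qquad \overline D(\Lambda)=\limsup_{A\to\infty}\frac{d(A)}{(2A)^m}.$$
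When they agree, their value is the density of $\Lambda$. The network and its adjoint are
$$S[\gamma](x)=\sum_i\gamma_i\,\sigma(a_i\cdot x-b_i),\qquad S^*[f]=\big(R[f](a_i,b_i)\big)_i .$$

**Definition 2.2.** The layer $\Lambda$ is *Bessel* if $S:\ell^2\to L^2(\Omega)$ is bounded. A Bessel layer is a *frame* if $S^*$ is bounded below, a *Riesz sequence* if $S$ is bounded below, and a *Riesz basis* if both hold.

### 2.3 Stability of Ridge Regression

For a Bessel layer and $\beta>0$, the minimizer of $\|f-S[\gamma]\|^2+\beta\|\gamma\|^2$ is $\gamma_\beta[f]=(\beta+S^*S)^{-1}S^*f$. Hence
$$f-S\gamma_\beta[f]=\beta(\beta+SS^*)^{-1}f,\qquad \gamma-\gamma_\beta[S\gamma]=\beta(\beta+S^*S)^{-1}\gamma .$$
As $\beta\to0$, the fitting error tends to zero uniformly over $\|f\|\le1$ exactly when $\Lambda$ is a frame. The error in the output weights tends to zero uniformly over $\|\gamma\|\le1$ exactly when $\Lambda$ is a Riesz sequence. These are the two kinds of stability in our question.

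## 3 MAIN RESULTS

Assumption 2.1 is in force throughout.

### 3.1 The Two Nyquist Rates

**Theorem 3.1.** *For every $\sigma$, $m$ and $\Omega$,*
$$\inf_{\text{frames}}\underline D=\inf_{\text{frames}}\overline D=n_-^m|\Omega|,$$
$$\sup_{\text{Riesz sequences}}\underline D=\sup_{\text{Riesz sequences}}\overline D=n_+^m|\Omega| .$$

The thresholds do not depend on the sizes of the Fourier coefficients. An arbitrarily faint harmonic moves a threshold as far as a strong one does. Unless $\sigma$ is a sinusoid, some Riesz sequence is denser than some frame. Unless $\sigma$ is a trigonometric polynomial, there are stably identifiable networks of arbitrarily large density.

The difficult half is the construction. We choose a bounded weight on frequency space that makes one selected harmonic dominate the others. The weight fails on a set of small density, where we add neurons to obtain a frame or delete neurons to obtain a Riesz sequence. The biases are then chosen so that the remaining harmonics are controlled by their $\ell^2$ norm. The proof is in Appendices B.1–B.3.

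### 3.2 Riesz Bases at Every Density

**Theorem 3.2.** *Let $\Omega=[0,1]^m$, and suppose that*
$$2|c_1|^2>\tfrac23\|\sigma\|_{L^2(\mathbb T)}^2. \tag{1}$$

1. *There are biases $b_k,b_k'$ such that $\{\sigma(kt-b_k),\ \sigma(kt-b'_k)\}_{k\ge1}$ is a Riesz basis of the mean-zero functions in $L^2(\mathbb T)$.*
2. *For every $m$ there is a Riesz basis $\Lambda$ of density $1$, with bounds independent of $m$.*
3. *If $m\ge2$ and $n_+=\infty$, then every $D\in[1,\infty)$ is the density of a Riesz basis.*

By Theorem 3.1, no smaller density can occur. For part 1 we combine the upper and lower Riesz bounds into one indefinite quadratic form. Under random biases, its expected characteristic polynomial is a partition function of disjoint multiplicative paths. Condition (1) keeps the zeros of this polynomial away from the origin, and interlacing then provides good biases. The proof is in Appendix B.4.

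### 3.3 An Exact Ridgelet Spectrum

Sonoda et al. (2021) normalize $\sum_{n\ne0}|c_n|^2|n|^{-m}=1$ and give each neuron the mass $(2A)^m/d$. Their limit is $R[pf/(\beta+p)]$ plus a residual, where $p$ is the input density. The residual can vanish at finite density. Let
$$W(t)=\sum_{j\ge0}2^{-(j+1)/2}\big(\cos(2\pi2^jt)+\sin(2\pi2^jt)\big).$$
This function is continuous, has mean zero and satisfies $W(0)>1$, so we can choose $b_0$ with $W(-b_0)=1$.

**Theorem 3.3.** *Let $\Omega=[0,1]^m$, $p=1_\Omega$, $D=2-2^{-m}$ and $\sigma=\sqrt D\,W$. Then $\sigma$ has the above normalization, and*
$$\Lambda=\{(0,b_0)\}\cup\{(k,\tfrac12):k\in\mathbb Z^m\setminus\{0\}\}\cup\{(k,0):k\in\mathbb Z^m\setminus2\mathbb Z^m\}$$
*is an orthogonal basis of density $D$. For all $f\in L^2(\Omega)$ and $\beta>0$, the minimizer of $\|f-D^{-1}S[\gamma]\|^2+\beta D^{-1}\|\gamma\|^2$ is*
$$\gamma_i=R\Big[\frac{pf}{\beta+p}\Big](a_i,b_i).$$

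## 4 EXAMPLES

The following functions on $[-\frac12,\frac12)$ are centered and extended periodically. The first three are the activations in the experiments of Sonoda et al. (2021).

| Activation | Energy share of the first harmonic |
|---|---|
| $\max(t,0)$ | $24(\pi^2+4)/(5\pi^4)=0.683\ldots$ |
| $\tanh 6t$ | $0.83$ (numerical) |
| $\exp(-36t^2)$ | $0.83$ (numerical) |
| $\operatorname{sign}t$ | $8/\pi^2=0.810\ldots$ |

For the ReLU, $c_1=-1/(2\pi^2)-i/(4\pi)$ and $\|\sigma\|^2=5/192$. All four activations have $n_-=1$ and $n_+=\infty$, so their two rates are $|\Omega|$ and $\infty$. All four shares exceed $2/3$.

The biases matter. With zero biases, the integer dilates of the periodic ReLU or of the square wave are not even Bessel. Their sine Dirichlet series are multiples of $(1-2^{-s})\zeta(1+s)$ and $(1-2^{-1-s})\zeta(1+s)$. Both are unbounded on $\operatorname{Re}s>0$, so the criterion of Hedenmalm et al. (1997) fails.

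## 5 RELATED WORKS

**Density Theorems.** Führ et al. (2017) extended Landau's necessary conditions to localized reproducing kernels. Bownik and van Velthoven (2025, 2026) proved that frames and Riesz sequences approach the critical density in that setting. These results use uniform Beurling densities and yield one threshold. Their localization hypotheses fail here once $\sigma$ has two harmonics $n\neq n'$, because the weights $a$ and $na/n'$ remain correlated. Freeman and Speegle (2019) and Bownik (2024) discretize continuous frames without localization. Their theorems give frames of neurons, but not the least density.

**Dilated Systems.** Hedenmalm et al. (1997) characterized the Riesz bases $\{\varphi(kx)\}$ and observed that only sinusoids give orthogonal bases. Daubechies et al. (2022) and Schneider and Vybíral (2023) built Riesz bases of triangle waves. Billner and Schneider (2026) and Antezana et al. (2026) treat general fixed pairs of generators, and are the closest predecessors of Theorem 3.2. The decomposition into primitive directions is taken from this line of work. Their bases all have density one and require a bounded Dirichlet series. Letting the bias depend on the weight removes both restrictions.

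**Methods.** The biases come from the interlacing method of Marcus, Spielman and Srivastava (2015, 2022). The passage from expected determinants to matchings goes back to Godsil and Gutman (1981). The induction giving a zero-free interval is that of Dobrushin (1996); see also Scott and Sokal (2005). The necessary conditions follow the approach of Nitzan and Olevskii (2012). Lemma A.1 combines a standard construction (see Marzo, 2006) with a classical mollification argument. The use of Kronecker's theorem on the logarithms of primes is Bohr's.

## 6 CONCLUSION

The lowest harmonic of a periodic activation determines how sparse a stably expressive layer can be. The highest determines how dense a stably identifiable layer can be. For the periodic ReLU on the cube in dimension at least two, both properties can hold together at every density between these limits.

The results concern the population risk and designed hidden layers, and the stability constants may deteriorate near the thresholds. We do not claim that $2/3$ is optimal in (1), and we do not know whether every activation admits a Riesz basis.

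## A TOOLS

We use two published facts about independent, finitely supported random vectors $v_1,\dots,v_n$ in a finite-dimensional complex Hilbert space.

**(F1)** If $\sum\mathbb Ev_iv_i^*\le\eta^2I$ and $\mathbb E\|v_i\|^2\le\eta^2$ for all $i$, then $\|\sum v_iv_i^*\|\le4\eta^2$ for some outcome (Marcus et al., 2015; in this form, Bownik, 2024, Theorem 1.1).

**(F2)** The expected characteristic polynomial of $\sum v_iv_i^*$ is real-rooted. For each $j$, some outcome has $j$-th largest eigenvalue at least the $j$-th largest root (Marcus et al., 2015, Theorem 4.5; 2022, Theorem 2.7).

Translating and dilating $\Omega$ preserves the ratio of density to $|\Omega|$. Through Appendix B.3 we therefore assume $\overline\Omega\subset(0,1)^m$. For $a\ne0$, $\tau\in L^2(\mathbb T)$ and $f\in L^2(\Omega)$,
$$\int f(x)\tau(a\cdot x-b)\,dx=\sum_n\hat\tau(n)\chi(-nb)f^\sharp(na). \tag{2}$$

### A.1 Localized Exponential Systems

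**Lemma A.1.** *Let $\varepsilon>0$. For each statement below there are a symmetric periodic set $\Gamma\subset\mathbb Z^m$, of density within $\varepsilon$ of $|\Omega|$, and an even rapidly decreasing function $g\ge0$ for which it holds.*

*(a) For all $f\in L^2(\Omega)$ and $\xi\in\mathbb R^m$, $\ |f^\sharp(\xi)|^2\le\sum_{k\in\Gamma}g(\xi-k)|f^\sharp(k)|^2$.*

*(b) There are $\psi_k\in L^2(\Omega)$, $k\in\Gamma$, with $\psi_k^\sharp(k')=\delta_{kk'}$ on $\Gamma$ and $|\psi_k^\sharp(\xi)|\le g(\xi-k)$ on $\mathbb R^m$.*

*Without the density requirement, (b) also holds for $\Gamma=\kappa\mathbb Z^m$, for some integer $\kappa=\kappa(\Omega)$.*

*Proof.* Take large pairwise coprime $q_1,\dots,q_m$. Put $q=\prod q_i$, $u=(1/q_i)_i$ and $Q=\prod[0,1/q_i)$. The $q$ boxes $Q+ju$ tile $\mathbb T^m$. Let $U$ be the union of $2s+1$ of them, with indices $j_0,\dots,j_{2s}$. Let $\Gamma$ consist of the $k$ with $k\cdot u\equiv r/q \pmod 1$ for some $|r|\le s$. Its density is $|U|$.

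Each $r$ determines a coset of $\prod q_i\mathbb Z$. For $k$ in this coset and $f\in L^2(U)$,
$$f^\sharp(k)=\int_Q\chi_k(x)\sum_l\chi(j_lr/q)f(x+j_lu)\,dx .$$
The exponentials of a coset form an orthogonal basis of $L^2(Q)$, and the Vandermonde matrix $(\chi(j_lr/q))$ is invertible. So $(\chi_k)_{k\in\Gamma}$ is a Riesz basis of $L^2(U)$.

Let $\phi$ be a smooth real function with integral one and sufficiently small support around $0$. For (a), let $U$ contain a neighborhood of $\overline\Omega$, and apply the lower frame bound to $f*(\phi\chi_{-\xi})$. For (b), let $\overline U$ lie in the interior of $\Omega$, and convolve the $k$-th biorthogonal function with $\phi\chi_{-k}$. In both cases $|U|$ can be within $\varepsilon$ of $|\Omega|$, since $|\partial\Omega|=0$. For the last assertion, use an interior cube of side $1/\kappa$ as $U$. ∎

### A.2 Choice of Biases

Let $\mathcal A\subset q^{-1}\mathbb Z^m\setminus\{0\}$ for some integer $q$. Given $\alpha:\mathcal A\times(\mathbb Z\setminus\{0\})\to\mathbb C$ and biases $b_a$, define
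$$\|\alpha\|_*^2=\sum_n\sup_a|\alpha(a,n)|^2,\qquad E_\alpha\delta_a=\sum_n\alpha(a,n)\chi(-nb_a)\,\delta_{na}.$$
We regard $E_\alpha$ as an operator from $\ell^2(\mathcal A)$ to $\ell^2(q^{-1}\mathbb Z^m)$.

**Lemma A.2.** *Let $\|\alpha\|_*<\eta$ and $t_1,\dots,t_J\in\mathbb T$. There are biases such that $\|E_\alpha\|\le2\eta$ and the layer $((a,b_a+t_j))_{a,j}$ is Bessel.*

*Proof.* Put $\alpha_0=\alpha$ and $\alpha_j(a,n)=\delta c_n\chi(-nt_j)$, with $\delta>0$ so small that $\sum_j\|\alpha_j\|_*^2\le\eta^2$. First keep only finitely many $a$ and only $|n|\le n_0$. Choose the $b_a$ independently and uniformly from $(2n_0+1)^{-1}\mathbb Z/\mathbb Z$, and let $v_a=\bigoplus_jE_{\alpha_j}\delta_a$. Then $\|v_a\|\le\eta$.

Distinct $n$ give uncorrelated coordinates, so $\sum_a\mathbb Ev_av_a^*$ is block diagonal. Its block at $\xi$ has norm at most $\sum_{j,n}|\alpha_j(\xi/n,n)|^2\le\eta^2$. By (F1), some outcome has $\|E_{\alpha_j}\|\le2\eta$ for all $j$.

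Remove the truncation along a subsequence on which every $b_a$ converges. The matrix entries converge, so the bounds persist. The Bessel property follows from (2) and the boundedness of $E_{\alpha_1},\dots,E_{\alpha_J}$, because $\sum_{\xi\in q^{-1}\mathbb Z^m}|f^\sharp(\xi)|^2=q^m\|f\|^2$. ∎

### A.3 Almost Multiplicative Weights

Call $h:\mathbb Z\setminus\{0\}\to\mathbb R$ *additive* if $h(nn')=h(n)+h(n')$ for all $n,n'$. An example is $\operatorname{lg}_Kn=\sum_{\ell\le K}(\operatorname{ord}_\ell n)\log\ell$, which equals $\log|n|$ for $|n|\le K$.

**Lemma A.3.** *Let $h$ be additive, $L\ge1$, $0<\theta\le\frac14$, $H=L/\theta$ and $K'\in\mathbb N$. There are an even function $w:\mathbb R^m\to[1,e^H]$ and a symmetric set $B\ni0$ such that:*

*(i) $w(\xi+\zeta)/w(\xi)\to1$ as $\xi\to\infty$, for each $\zeta$;*

*(ii) for $1\le|n|\le K'$ and $a\ne0$, we have $e^{h(n)-1}\le w(na)/w(a)\le e^{h(n)+1}$, provided that either $h(n)=0$, or $a\notin B$ and $|h(n)|\le L$;*

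*(iii) $B$ has upper relative density at most $6\theta$ in every lattice $q^{-1}\mathbb Z^m$.*

*Proof.* Let $\Psi$ be continuous and $H$-periodic, with $\Psi(u)=u$ on $[0,H-1]$ and $\Psi$ affine on $[H-1,H]$. It is $H$-Lipschitz. The logarithms of the primes are rationally independent. By Kronecker's theorem there is $t\ge mH/\log2$ such that $t\log n$ is within $1/H$ of $h(n)$ modulo $H$ for all $n\le K'$. Set $w(0)=1$ and
$$w(\xi)=e^{\Psi(t\log|\xi|)},\qquad B=\{0\}\cup\{a:\ t\log|a| \bmod H\notin[L,H-1-L]\}.$$
Properties (i) and (ii) follow directly.

In the variable $u=t\log|a|$, volume is proportional to $e^{mu/t}du$. Over an interval of length $H$ this density varies by a factor at most $2$, and $B$ occupies length $2L+1\le3L$. Hence $B$ fills at most the fraction $6\theta$ of each cube $[-A,A]^m$. Counting lattice points instead of volume produces an error $O(A^{m-1}\log A)$. ∎

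### A.4 Isolating a Harmonic

For a harmonic $N$, put $r_n=|c_n/c_N|$ and
$$\tau(t)=\frac{\sigma(t)+i\sigma(t-\frac1{4N})}{2c_N},\qquad \tau_M(t)=\frac1{Mc_N}\sum_{j=0}^{M-1}\chi\Big(\frac{Nj}M\Big)\sigma\Big(t-\frac jM\Big).$$
Then $\hat\tau(N)=1$, $\hat\tau(-N)=0$ and $|\hat\tau(n)|\le r_n$. Also $\hat\tau_M(n)=c_n/c_N$ if $n\equiv N\pmod M$, and $\hat\tau_M(n)=0$ otherwise.

In particular $\tau_M\to\chi(N\cdot)$ in $L^2(\mathbb T)$. A neuron with $a=0$ supplies the constants. Thus every exponential can be approximated in $L^2(\Omega)$ by finite networks.

## B PROOFS

Neurons are real, so frame and Riesz bounds need only be checked on real functions and real coefficients.

### B.1 Theorem 3.1: Necessary Conditions

Let $\Lambda$ be a frame and $N=n_-$. Take a smooth $\varphi\ne0$ with $0\le\varphi\le1$, compactly supported in the interior of $\Omega$. By (2),
$$R[\varphi\chi_{-\xi}](a,b)=\sum_{|n|\ge N}c_n\chi(-nb)\,\varphi^\sharp(na-\xi). \tag{3}$$
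If $\xi$ is large and $Na-\xi$ is small, the term $n=N$ is bounded below in modulus and the other terms sum to $o(1)$. The Bessel bound therefore limits, uniformly, the number of $a_i$ in a unit cube far from the origin.

If $|\xi|\le(1-\varepsilon)NA$ and $|a_i|>A$, then $|na_i-\xi|\ge\varepsilon|n||a_i|$ in (3). By the rapid decay of $\varphi^\sharp$,
$$\sum_{|a_i|>A}|R[\varphi\chi_{-\xi}](a_i,b_i)|^2\to0\qquad(A\to\infty),$$
uniformly in such $\xi$. Let $\Pi$ project onto the closed span of the dual frame vectors with $|a_i|\le A$. The frame expansion gives $\|\Pi(\varphi\chi_{-\xi})\|^2=\|\varphi\|^2-o(1)$ for these $\xi$. Applying Plancherel's theorem to an orthonormal basis of the range of $\Pi$, we obtain
$$d(A)\ge\int\|\Pi(\varphi\chi_{-\xi})\|^2d\xi\ge\big(2(1-\varepsilon)NA\big)^m\big(\|\varphi\|^2-o(1)\big).$$
Letting $\varepsilon\to0$ and $\|\varphi\|^2\to|\Omega|$ gives $\underline D\ge n_-^m|\Omega|$.

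Now let $\Lambda$ be a Riesz sequence and $n_+<\infty$. At most one neuron has $a_i=0$, and we discard it. Take any $d$ neurons with $|a_i|\le A$, and let $\Pi$ project onto their span in $L^2(\Omega)$. Then $d=\int\|\Pi\chi_{-\xi}\|^2d\xi$, and the integrand is at most $|\Omega|$. By the lower Riesz bound, it is also at most $C\sum_i|R[1_\Omega\chi_{-\xi}](a_i,b_i)|^2$, summed over these $d$ neurons. Split the integral at $|\xi|=n_+A+r$ and use (2):
$$d\le|\Omega|(2n_+A+2r)^m+C'd\int_{|\xi|>r}|1_\Omega^\sharp|^2d\xi .$$
Letting $A\to\infty$ and then $r\to\infty$ gives $\overline D\le n_+^m|\Omega|$. ∎

### B.2 Theorem 3.1: Sparse Frames

Let $N=n_-$ and $\mathcal L=N^{-1}\mathbb Z^m$. Fix $\varepsilon>0$, take $\Gamma$ and $g$ from Lemma A.1(a), and put $C_g=\sum_{\mathcal L}g$. Let $\eta\le1$ be small, depending only on $\sigma$ and $C_g$.

**Parameters.** Make the following choices in order.

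1. Choose $s\ge1$ with $e^2(N/(N+1))^s\le\eta$.
2. Choose $K\ge\max(N,3)$ with $e^4N^{2s}\sum_{|n|>K}r_n^2\le\eta^2$. Put $M=N\cdot K!$ and $h=s\operatorname{lg}_K$.
3. Choose $\nu\ge1$ so that $Z=\bigcup_{\ell\le K}\ell^\nu\mathcal L$ has density at most $\varepsilon/M$.
4. Choose $\theta\le\frac14$ with $3M\theta\le\varepsilon$. Put $L=s\nu\log K!$ and $H=L/\theta$.
5. Choose $K'\ge K$ with $e^{2H}\sum_{|n|>K'}r_n^2\le\eta^2$.

Take $w$ and $B$ from Lemma A.3. Let $v=e^H/\eta$ on $Z$ and $v=w$ elsewhere, so that $v\ge w$.

**The layer.** Let $X$ contain one point from each pair $\pm\xi$ in $(\Gamma\cup Z)\setminus\{0\}$. For $\xi\in X$ put $a=\xi/N$. Call $\xi$ *regular* if $\xi\notin Z$ and $a\notin B$. Let $\tau^\xi=\tau$ if $\xi$ is regular, and $\tau^\xi=\tau_M$ otherwise. The layer consists of the neurons that make up the functions $\tau^\xi(a\cdot x-b_a)$. A regular point costs two neurons and any other point costs $M$. Therefore
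$$\overline D\le N^m(|\Omega|+3\varepsilon).$$

**The unwanted harmonics.** Set $\alpha(a,N)=0$, and $\alpha(a,n)=\widehat{\tau^\xi}(n)\,v(\xi)/v(na)$ for $n\ne N$. We claim that whenever $\alpha(a,n)\ne0$, we have $|n|>N$, $na\in\mathcal L$, and
$$\frac{v(\xi)}{v(na)}\le\begin{cases}\eta,&N<|n|\le K,\\ e^2N^s,&K<|n|\le K',\\ e^H,&|n|>K'.\end{cases} \tag{4}$$

Suppose first that $\xi$ is regular, so that $a\in\mathcal L$. If $na\in Z$, the ratio is at most $\eta$. Otherwise no $\ell^\nu$ with $\ell\le K$ divides $n$, and so $0\le h(n)\le L$. For $|n|\le K'$, Lemma A.3(ii) bounds the ratio by $e^{2+h(N)-h(n)}$, which gives the first two cases. The third follows from $1\le w\le e^H$.

Suppose next that $\xi$ is not regular. Then $n=Nl$ with $l\equiv1\pmod{K!}$ and $l\ne1$. Thus $|n|>K$, $h(l)=0$ and $na=l\xi\in\mathcal L$. If $\xi\in Z$, then $l\xi\in Z$ and the ratio is $1$. If $\xi\notin Z$, the ratio is at most $w(\xi)/w(l\xi)$. This is at most $e$ for $|n|\le K'$, and always at most $e^H$. The claim is proved.

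By (4), $\|\alpha\|_*<C_1\eta$, where $C_1$ depends only on $\sigma$. Lemma A.2 gives biases for which the layer is Bessel and $\|E_\alpha\|\le2C_1\eta$.

**The lower bound.** Let $f$ be real and $F=f^\sharp$. A subscript on a norm indicates the set over which the $\ell^2$ norm is taken. Put
$$y_\xi=\chi(Nb_a)\int f(x)\,\tau^\xi(a\cdot x-b_a)\,dx .$$
Then $\|vy\|_X\le C\|S^*f\|$. By (2), $v(y-F)$ equals $E_\alpha^{\mathsf T}(vF)$ up to unimodular factors. Hence
$$\|vF\|_X\le C\|S^*f\|+2C_1\eta\|vF\|_{\mathcal L}. \tag{5}$$

By Lemma A.3(i) and dominated convergence, $\sum_{\xi\in\mathcal L}g(\xi-k)w(\xi)^2\le2C_gw(k)^2$ for all $k\in\Gamma$ outside a finite set $\Gamma_0\ni0$. Lemma A.1(a) and the symmetry $|F(-\xi)|=|F(\xi)|$ now give
$$\|vF\|_{\mathcal L}^2\le\|wF\|_{\mathcal L}^2+\|vF\|_Z^2\le(4C_g+2)\|vF\|_X^2+C\|F\|^2_{\Gamma_0}.$$
Insert (5). If $8(4C_g+2)C_1^2\eta^2\le\frac12$, the term containing $\|vF\|_{\mathcal L}$ is absorbed on the left. Since $\|vF\|_{\mathcal L}\ge\|f\|$, we obtain
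$$\|f\|^2\le C'\|S^*f\|^2+C'\sum_{k\in\Gamma_0}|F(k)|^2 .$$

Finally, approximate each $\chi_k$, $k\in\Gamma_0$, by a finite network as in Appendix A.4, and add these finitely many neurons. If the approximations are close enough, their errors are also absorbed on the left. The enlarged layer is a frame with the same densities. ∎

### B.3 Theorem 3.1: Dense Riesz Sequences

**Selecting a harmonic.** We first find a harmonic $N$, a set $\Gamma$ as in Lemma A.1(b), a symmetric periodic set $\mathcal A_0\subset N^{-1}\Gamma$, and a set $\mathcal H$ of harmonics other than $N$, with two properties.

- **(P1)** Every harmonic $n\notin\mathcal H\cup\{N\}$ satisfies $n\mathcal A_0\subset\Gamma\setminus N\mathcal A_0$.
- **(P2)** For every $\eta>0$ there are $K$ and an additive $h$, vanishing at the primes above $K$, with $\sum_{n\in\mathcal H}r_n^2e^{2h(n)-2h(N)}\le\eta^2$.

If $n_+<\infty$, take $N=n_+$ and $\mathcal A_0=N^{-1}\Gamma$, and let $\mathcal H$ contain all the other harmonics. Then (P1) is vacuous, and (P2) holds with $h=s\operatorname{lg}_N$ for large $s$. The density of $\mathcal A_0$ is at least $n_+^m(|\Omega|-\varepsilon)$.

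If $n_+=\infty$, there are arbitrarily large prime powers $q=\ell_0^j$ such that some harmonic has $\operatorname{ord}_{\ell_0}=j$. Let $N$ be the least such harmonic, and put
$$\Gamma=\kappa\mathbb Z^m,\qquad\mathcal A_0=\frac\kappa q\,(\mathbb Z^m\setminus\ell_0\mathbb Z^m).$$
The density of $\mathcal A_0$ is at least $\frac12(q/\kappa)^m$, which is arbitrarily large. Let $\mathcal H$ contain the harmonics $n\ne N$ with $\operatorname{ord}_{\ell_0}n\le j$. The harmonics of higher order map $\mathcal A_0$ into $\ell_0\Gamma$, which is disjoint from $N\mathcal A_0$. This proves (P1).

For (P2), let $h=s'\operatorname{ord}_{\ell_0}-s\operatorname{lg}_K$ with $K\ge N$. If $n\in\mathcal H$ has order $j$, then $n>N$. In that case $e^{h(n)-h(N)}$ is at most $(N/(N+1))^s$ for $n\le K$, and at most $N^s$ for $n>K$. If $n$ has smaller order, it is at most $N^se^{-s'}$. Choosing $s$, then $K$, then $s'$ large proves (P2).

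It remains to build a Riesz sequence whose lower density is arbitrarily close to that of $\mathcal A_0$.

**Parameters.** Put $\mathcal L=N^{-1}\mathbb Z^m$ and $C_g=\sum_{\mathcal L}g$. Let $\eta\le1$ be small, depending only on $\sigma$, $N$ and $C_g$. Take $h$ and $K$ from (P2), and fix a small $\theta$. Define
$$Z=\bigcup_{\ell\le K}\ell^\nu\mathcal L,\qquad L=\nu\Big(1+|h(N)|+\sum_{\ell\le K}|h(\ell)|\Big),\qquad H=L/\theta .$$
Choose $\nu$ so large that the points of $\mathcal L$ within distance $2^{\nu/2}$ of $Z$ have density at most $\theta$, and
$$\eta^{-2}e^{2H}\sum_{\zeta\in\mathcal L,\ |\zeta|>2^{\nu/2}}g(\zeta)\le C_g/2. \tag{6}$$
This is possible because $H$ is linear in $\nu$ and $g$ decreases rapidly. Choose $K'\ge N$ with $e^{2H}\sum_{|n|>K'}r_n^2\le\eta^2$. Take $w$ and $B$ from Lemma A.3. This time let $v=\eta$ on $Z$ and $v=w$ elsewhere.

**The layer.** Let $\mathcal A$ contain one point from each pair $\pm a$ in $\mathcal A_0\setminus B$ with $\operatorname{dist}(Na,Z)>2^{\nu/2}$. By (6) and Lemma A.3(i), after deleting finitely many points we have
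$$\sum_{\xi\in\mathcal L}g(\xi-Na)\,\frac{v(Na)^2}{v(\xi)^2}\le2C_g\qquad(a\in\mathcal A). \tag{7}$$
For each $a\in\mathcal A$, take the two neurons of $\tau(a\cdot x-b_a)$. The lower density of this layer is at least that of $\mathcal A_0$ minus $7\theta N^m$.

**The unwanted harmonics.** Set $\alpha(a,n)=\hat\tau(n)v(na)/v(Na)$ for $|n|\in\mathcal H$, and $\alpha(a,n)=0$ otherwise. If $na\in Z$, the ratio of weights is at most $\eta$. If not, then $|h(n)|\le L$. The ratio is then at most $e^{2+h(n)-h(N)}$ for $|n|\le K'$, and at most $e^H$ for $|n|>K'$.

Hence $\|\alpha\|_*<C_1\eta$, where $C_1$ depends only on $\sigma$ and $N$. Lemma A.2 gives biases for which the layer is Bessel and $\|E_\alpha\|\le2C_1\eta$.

**The lower bound.** A finite real network on this layer has the form $f=2\operatorname{Re}\sum_az_a\tau(a\cdot x-b_a)$, and its coefficient vector has norm $\|z\|/|c_N|$. Put $\tilde z_a=v(Na)z_a$ and $U=E_\alpha\tilde z$. By (2), biorthogonality and (P1),
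$$v(Na)\int f\psi_{Na}=\chi(-Nb_a)\tilde z_a+\sum_{\xi\in\mathcal L}\frac{v(Na)}{v(\xi)}\big(U(\xi)+\overline{U(-\xi)}\big)\psi^\sharp_{Na}(\xi).$$
By Cauchy–Schwarz and (7), the last sum has squared $\ell^2(\mathcal A)$ norm at most
$$8C_g^2\|U\|^2\le32C_g^2C_1^2\eta^2\|\tilde z\|^2\le\tfrac14\|\tilde z\|^2,$$
provided $\eta$ was chosen small enough.

On the other hand, $\int f\psi_{Na}=\sum_{k\in\mathbb Z^m}f^\sharp(-k)\psi_{Na}^\sharp(k)$. By Young's inequality, these numbers have $\ell^2(\mathcal A)$ norm at most $C_g\|f\|$. Thus $\|z\|\le\|\tilde z\|\le2e^HC_g\|f\|$. This completes the proof of Theorem 3.1. ∎

### B.4 Theorem 3.2

Put $r_n=|c_n/c_1|$. Condition (1) says that
$$\rho:=2\sum_{n\ge2}r_n^2<1 .$$
Choose $\delta\in(0,1)$ with $\rho<(1-\delta)^2$. Then choose $x_0>0$ and $K\geq1$ such that
$$\Big(x_0+8\sum_{n>K}r_n^2\Big)\sum_{l\ge0}(l+1)\rho^l(1-\delta)^{-2l-3}\le\delta. \tag{8}$$

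**Step 1: finite sections.** Fix $k_0$ and let $I=\{\pm1,\dots,\pm k_0\}$. The neuron $i\in I$ is $\sigma(|i|t-b_i)$, and we say that it sits at the *site* $|i|$. Define an $I\times I$ matrix by $V_{ji}=c_n\chi(-nb_i)/|c_1|$ if $j=n|i|$, and $V_{ji}=0$ otherwise.

Write $V=V_1+V_2$, where $V_1$ contains the entries with $|n|\le K$. Then $\|V_1\|\le C_K:=2\sum_{|n|\le K}r_n$ for all biases. Choose the $b_i$ independently and uniformly from $(2k_0+1)^{-1}\mathbb Z/\mathbb Z$. For $0\le s\le4$, set
$$G_s=V_1^*V_1-sV_2^*V_2,\qquad Q_s(x)=\mathbb E\det(G_s-x).$$
Steps 2 and 3 show that $Q_s(x)>0$ for $|x|\le x_0$.

**Step 2: a sum over paths.** Stack $V_1$, $V_2$ and the identity into a matrix $Y$. Then $G_s-x=Y^*JY$, where $J$ is diagonal with entries $1$, $-s$ and $-x$ on the three blocks. The columns of $Y$ are independent, and distinct entries of one column are orthogonal random variables. The Cauchy–Binet formula therefore gives
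$$Q_s(x)=\sum_\pi\prod_{i\in I}J_{\pi(i)}|Y_{\pi(i),i}|^2,$$
where $\pi$ runs over the injections of neurons into rows. In a nonzero term, each neuron does one of three things.

- It *stays*, taking one of the rows $\pm i$ of $V_1$, with weight $1$.
- It *moves* to a site $n|i|$ with $2\le n\le K$, taking one of the two rows of $V_1$ there, with weight $r_n^2$.
- It *exits*, taking a row $\pm n|i|$ of $V_2$ with weight $-sr_n^2$, or its own row of the identity with weight $-x$.

Fix the exit row of each exiting neuron and the destination site of each moving neuron. Suppose that at some site $u$ neurons do not stay and $e$ moves arrive. The two rows there must be assigned injectively to $e+2-u$ neurons. Compare this with assigning the $e$ arrivals injectively to the $u$ neurons that do not stay. Both counts vanish if $e>u$. Otherwise they are as follows.

| $(u,e)$ | $(0,0)$ | $(1,0)$ | $(1,1)$ | $(2,0)$ | $(2,1)$ | $(2,2)$ |
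|---|---|---|---|---|---|---|
| assignments of rows | 2 | 2 | 2 | 1 | 2 | 2 |
| assignments of arrivals | 1 | 1 | 1 | 1 | 2 | 2 |

The ratio is $2$ unless $u=2$, when it is $1$.

An assignment of arrivals links the neurons that do not stay into disjoint *paths*. A path is a sequence of neurons $i_0,\dots,i_l$ joined by $l\ge0$ moves and followed by an exit row. There are no cycles, because moves increase the site. The weight $\operatorname{wt}(P)$ of a path is the product of the weights of its moves and its exit.

Call the neurons and the exit rows *vertices*. For a vector $\theta$ of vertex weights in $[0,1]$, define
$$\Xi(\theta)=\sum_{\mathcal P}2^{-n(\mathcal P)}\prod_{P\in\mathcal P}\Big(\operatorname{wt}(P)\prod_{v\in P}\theta_v\Big).$$
Here $\mathcal P$ runs over the families of vertex-disjoint paths, and $n(\mathcal P)$ counts the sites at which both neurons are used. We have shown that $Q_s(x)=2^{k_0}\,\Xi(1,\dots,1)$.

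**Step 3: no zeros near the origin.** The moves leaving a given neuron have total weight at most $\rho$, and so do the moves entering it. The exits through $V_2$ from a given neuron, or into a given row, have total absolute weight at most $8\sum_{n>K}r_n^2$. Hence, for every vertex $v$,
$$\sum_{P\ni v,\ P\text{ has }l\text{ moves}}|\operatorname{wt}(P)|\le(l+1)\rho^l\Big(x_0+8\sum_{n>K}r_n^2\Big). \tag{9}$$

Let $\theta^v$ be $\theta$ with its $v$-th entry set to zero. We claim that for all $\theta$ and $v$,
$$\Xi(\theta)>0,\qquad|\Xi(\theta)-\Xi(\theta^v)|\le\delta\,\Xi(\theta^v).$$
We use induction on the size of the support of $\theta$, starting from $\Xi(0)=1$. We may assume $\theta_v>0$. Separating the path through $v$ gives
$$\Xi(\theta)-\Xi(\theta^v)=\sum_{P\ni v}\operatorname{wt}(P)\Big(\prod_{u\in P}\theta_u\Big)\,\Xi(\theta^P).$$
Here $\theta^P$ is obtained by setting the weights on $P$ to zero and halving the weight of the other neuron at each site of $P$.

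If $P$ has $l$ moves, we reach $\theta^P$ from $\theta^v$ by lowering at most $2l+3$ entries. The function $\Xi$ is affine in each entry. By the induction hypothesis, each lowering multiplies it by at most $(1-\delta)^{-1}$. Thus
$$0<\Xi(\theta^P)\le(1-\delta)^{-2l-3}\,\Xi(\theta^v).$$
Now (8) and (9) give the claimed inequality, and positivity follows from it.

**Step 4: interlacing.** The matrix $G_s$ is a principal submatrix of a fixed Hermitian matrix indexed by all pairs $(i,b)$. After adding a large constant $c$ to the diagonal, that matrix is a positive definite Gram matrix. So $G_s+c$ is the Gram matrix of independent random vectors $v_i$. Its characteristic polynomial agrees with that of $\sum v_iv_i^*$ up to a power of the variable. Apply (F2) with $j=2k_0$. It shows that $Q_s$ is real-rooted, and that some outcome has $\lambda_{\min}(G_s)$ at least the least root of $Q_s$.

Since $G_0\ge0$, the polynomial $Q_0$ has no negative root. The roots of $Q_s$ are real, move continuously with $s$, and never enter $[-x_0,x_0]$. All roots of $Q_4$ therefore exceed $x_0$. For some biases we obtain
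$$\|V_1z\|^2\ge4\|V_2z\|^2+x_0\|z\|^2\quad\text{for all }z .$$
In particular $\|V_2z\|\le\frac12\|V_1z\|$, so
$$\tfrac12\sqrt{x_0}\,\|z\|\le\|Vz\|\le\tfrac32C_K\|z\|. \tag{10}$$
These bounds do not depend on $k_0$.

**Step 5: the infinite system.** When ordered by site, $V$ is block lower triangular. Its leading sections and their inverses are compressions of $V$ and $V^{-1}$, so they also satisfy (10). Let $k_0\to\infty$ along a subsequence on which every bias converges.

All leading sections of the limiting matrix satisfy (10), so this matrix is bounded and bounded below. Its adjoint is bounded below too, since on finitely supported vectors it agrees with the adjoint of a leading section. The matrix is therefore invertible. This proves part 1.

**Step 6: higher dimensions.** Let $\mathcal K$ contain one vector from each pair $\pm k$ of primitive vectors in $\mathbb Z^m$. Then $L^2([0,1]^m)$ is the orthogonal sum of the constants and the spaces
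$$\{u(k\cdot x):u\in L^2(\mathbb T),\ \hat u(0)=0\},\qquad k\in\mathcal K .$$
Each map $u\mapsto u(k\cdot x)$ is an isometry. Use the basis of part 1 in every summand, and add a nonzero constant neuron. There are two neurons for each pair $\pm a$ of nonzero lattice points, so the density is $1$. This proves part 2.

If $n_+=\infty$, the translates of $\sigma$ span an infinite-dimensional space. Take $J$ linearly independent translates. Their coefficients in the basis of part 1 have a nonzero $J\times J$ minor. Exchanging the corresponding $J$ basis elements for these translates gives a second Riesz basis. If it has $\mu_j$ neurons at site $j$, then $\mu_1\ge J$, and $\mu_j\le2$ for $j\ge2$.

For $m\ge2$, the set $\mathcal K$ has density $1/(2\zeta(m))$. Use the second basis on a subset of $\mathcal K$ of relative density $\vartheta\in[0,1]$, and the first basis on the rest. The result is a Riesz basis. By dominated convergence, its density is
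$$1-\vartheta+\frac{\vartheta}{2\zeta(m)}\sum_{j\ge1}\frac{\mu_j}{j^m}.$$
As $\vartheta$ and $J$ vary, these values cover $[1,\infty)$. ∎

### B.5 Theorem 3.3

The functions $h_k(x)=\cos(2\pi k\cdot x)+\sin(2\pi k\cdot x)$, $k\in\mathbb Z^m$, form an orthonormal basis of $L^2([0,1]^m)$. For $k\ne0$, put $W_k=W(k\cdot x)$ and $W_k'=W(k\cdot x-\frac12)$. These are unit vectors, and
$$W_k=\frac{h_k+W_{2k}}{\sqrt2},\qquad W_k'=\frac{-h_k+W_{2k}}{\sqrt2}.$$

Fix $k\notin2\mathbb Z^m$. Iterating this rotation shows that $W_k,W'_k,W'_{2k},\dots,W'_{2^jk}$ is an orthogonal transform of the orthonormal family $h_k,h_{2k},\dots,h_{2^jk},W_{2^{j+1}k}$. Hence $W_k$ and the $W'_{2^jk}$, $j\ge0$, form an orthonormal basis of the closed span of the $h_{2^jk}$. The chains $\{2^jk\}_{j\ge0}$ partition $\mathbb Z^m\setminus\{0\}$. Together with the constant $1$, we obtain an orthonormal basis of density $1+(1-2^{-m})=D$.

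For $\sigma=\sqrt D\,W$ we have
$$\sum_{n\ne0}|c_n|^2|n|^{-m}=D\sum_{j\ge0}2^{-j-1}2^{-jm}=1,\qquad S^*S=D\cdot\mathrm{Id}.$$
The normal equation $(D^{-1}S^*S+\beta)\gamma=S^*f$ gives $\gamma_i=R[f](a_i,b_i)/(1+\beta)$. Since $p=1_\Omega$, this is the stated formula. ∎
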